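# The Private Randomness Needed for Authentication against Causal Adversaries

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many private random bits an encoder needs to authenticate a uniform message over an arbitrarily varying channel whose adversary sees past channel outputs. We consider channels that are I-overwritable but not distribution-overwritable, and whose no-adversary transition probabilities are all positive. With encoder feedback, at every positive rate below the no-adversary capacity, error $\epsilon$ requires exactly $(\rho^*+o(1))\log_2(1/\epsilon)$ random bits, however long the block. The constant $\rho^*>1$ has a single-letter formula in terms of a family of Rényi-type conditions that interpolates between the two notions of overwritability. We also determine the whole trade-off between the false-alarm and missed-detection exponents. Without encoder feedback, the constant is again $\rho^*$ for a fixed number of messages, and lies between $\rho^*$ and $3\rho^*-2$ at positive rates. The converse uses an attack that learns part of the encoder's seed and guesses the rest. The achievability uses a sequential test matched to this attack.

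## I. Introduction

A keyless authentication code must deliver the message when the channel is left alone, and must not let a wrong message through when it is attacked. We study such codes for an arbitrarily varying channel (AVC) $W(y|x,s)$ whose state is set by an adversary who sees the past outputs.

Whether authentication is possible depends on what the adversary can overwrite. Kosut and Kliewer [2] settled the case of an adversary who observes nothing. For the causal adversary, Bakshi, Prabhakaran, Dey and Kosut [1] use two conditions from [3], [4]. On an *I-overwritable* channel, an adversary who knows the input symbol can imitate any other input. On a *distribution-overwritable* channel, knowing the input distribution suffices. They show that stochastic codes reach the no-adversary capacity $C_{s_0}$ unless the channel is distribution-overwritable. They also give a wait-and-overwrite attack on deterministic codes for I-overwritable channels (see Remark 8 for its scope). Between the two conditions, the encoder's protection comes from its private coins.

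*This work.* We ask how many coins are needed. The authentication tag of [1] uses a number of random bits that grows with the block length, and we know of no earlier quantitative lower bound. Every use of the coins leaks information about them through the outputs. The adversary can speed up this leak by tampering, but then risks detection. The answer is the value of this race between learning and detection.

*Main results and organization.* Let the channel be I-overwritable but not distribution-overwritable, with $W(y|x,s_0)>0$ for all $x,y$ and $C_{s_0}>0$. We introduce single-letter conditions called $(\alpha,\gamma)$-overwritability, for $\alpha>1$ and $0<\gamma<1$, and set
$$\rho^*=\inf\Big\{\frac{\alpha}{(\alpha-1)(1-\gamma)}:\ W\text{ is not }(\alpha,\gamma)\text{-overwritable}\Big\}.$$
As the authentication error $\epsilon$ tends to zero, we show that:

(i) every code with at least two messages needs $(\rho^*-o(1))\log_2(1/\epsilon)$ random bits (Theorem 4);

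(ii) with encoder feedback, $(\rho^*+o(1))\log_2(1/\epsilon)$ bits suffice at every rate below $C_{s_0}$, for all large block lengths (Theorem 5);

(iii) without encoder feedback, the same number suffices for any fixed number of messages, and $(3\rho^*-2+o(1))\log_2(1/\epsilon)$ bits suffice at every rate below $C_{s_0}$ (Theorem 6).

The theorems also allow different exponents for the two kinds of error. We do not determine the exact constant at positive rates without feedback.

Sections II and III give the model and the results. Section IV proves the converse, and Sections V and VI construct the codes. The appendices prove the lemmas of Section IV and treat an example.

*Other related work.* Stochastic encoding is known to be necessary against some myopic adversaries [3], [4] and some delayed jammers [5]. Adversarial hypothesis testing [6], [7] studies error exponents per channel use, while our exponents are per random bit, with channel uses free.

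We borrow several tools. The waiting and overwriting phases of our attack come from [1], and the bound on the growth of the posterior is in the style of Burnashev [8]. The probing phase is a change of measure, as in Blahut's converse for hypothesis testing [9]. In it we obtain concentration by revealing a sparse random set of symbols, an idea related to Montanari's pinning lemma [10]. The power mean in Definition 2 is the one in Arimoto's strong converse [11]. Our feedback code has a Yamamoto–Itoh confirmation phase [12]. Our code without feedback uses recursive hashing as in [13], [14], with message bits serving as hash keys.

## II. Preliminaries

### A. Notation

Alphabets are finite, $[N]=\{1,\dots,N\}$, and $\mathcal P(\mathcal A)$ is the set of distributions on $\mathcal A$. Logarithms are natural unless marked otherwise. We write $\chi^2(P_0\|P)=\sum_x (P_0(x)-P(x))^2/P(x)$, the sum being over the support of $P$.

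We use the minimax theorem in the following form [15]. If a continuous real function is convex in one variable and concave in the other, both domains are convex, and one is compact, then the infimum and the supremum can be exchanged.

### B. Channel and adversary

The channel $W(y|x,s)$ is memoryless and has a no-adversary state $s_0$. Write $W_x=W(\cdot|x,s_0)$, and let $C_{s_0}$ be the capacity of $x\mapsto W_x$. We say that $W$ has *full support* if
$$w\triangleq\min_{x,y}W_x(y)>0.$$
Transition probabilities in the other states may vanish.

The adversary knows the code and draws $S_t$ from a kernel $Q(\cdot|S^{t-1},Y^{t-1})$. Our attacks also use auxiliary coins. This gives no extra power, since the coins can be fixed at their best value.

### C. Codes

An $(N,n,L)$ *code* has a uniform message $M\in[N]$ and an independent uniform *seed* $K\in[L]$ known only to the encoder. With feedback the input is $X_t=f_t(M,K,Y^{t-1})$, and without feedback it is $X_t=f_t(M,K)$. The decoder is a map $\phi:\mathcal Y^n\to[N]\cup\{\mathsf{REJECT}\}$. Deterministic codes have $L=1$.

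### D. Error metric and seed length

The false-alarm and missed-detection probabilities are
$$\lambda=\Pr\nolimits_{s_0}(\phi(Y^n)\ne M),\qquad \beta=\sup_Q\Pr\nolimits_Q(\phi(Y^n)\notin\{M,\mathsf{REJECT}\}).$$
The authentication error of [1] is $\lambda+\beta$.

For $\bullet\in\{\mathrm{fb},\text{no-fb}\}$, let $r^\bullet_R(\lambda,\beta)$ be the least $\log L$ such that, for all large $n$, some $(N,n,L)$ code of that class has $N\ge e^{nR}$ and errors at most $(\lambda,\beta)$. It is $\infty$ if no such $L$ exists.

## III. Main results

### A. Overwritability conditions

**Definition 1** ([1], [3], [4]). $W$ is *distribution-overwritable* if for all $P\in\mathcal P(\mathcal X)$ and $x'\in\mathcal X$, some $Q\in\mathcal P(\mathcal S)$ satisfies $\sum_{x,s}P(x)Q(s)W(\cdot|x,s)=W_{x'}$. It is *I-overwritable* if this holds whenever $P$ is a point mass.

**Definition 2** (Rényi overwritability). Let $1<\alpha<\infty$ and $0<\gamma<1$, and put
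$$G_P(y|s)=\Big(\sum_xP(x)W(y|x,s)^\alpha\Big)^{1/\alpha}.$$
$W$ is *$(\alpha,\gamma)$-overwritable* if for all $P$ and $x'$, some $Q\in\mathcal P(\mathcal S)$ satisfies
$$\sum_yW_{x'}(y)^\gamma\Big(\sum_sQ(s)G_P(y|s)\Big)^{1-\gamma}\ge1.\tag{1}$$

**Remark 3** (Interpolation). The condition weakens as $\alpha$ grows, because $G_P$ increases. If $\alpha=1$, or if $P$ is a point mass, the inner sum in (1) is a probability distribution. By Hölder's inequality, (1) then holds only when this distribution equals $W_{x'}$. So the endpoint $\alpha=1$ is distribution-overwritability. The endpoint $\alpha=\infty$, where $G_P$ is a maximum over the support of $P$, is I-overwritability.

Throughout, we write
$$\kappa=1-\frac1\alpha\in(0,1),\qquad\sigma=\frac\gamma{1-\gamma}\in(0,\infty).$$
For $a,b>0$ define
$$\rho(a,b)=\inf\Big\{\frac{b+\sigma a}{\kappa}:\ W\text{ is not }(\alpha,\gamma)\text{-overwritable}\Big\},\tag{2}$$
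so that $\rho^*=\rho(1,1)$. By Remark 3 and continuity at $\alpha=1$, $\rho(a,b)$ is finite exactly when $W$ is not distribution-overwritable.

### B. Optimal seed length

**Theorem 4** (Converse). *Let $W$ be I-overwritable with full support. Let $a,b>0$ and $0<\rho'<\rho(a,b)$. There is $\epsilon_0>0$ such that, for all $\epsilon<\epsilon_0$, all $n$ and all $N\ge2$, every $(N,n,L)$ code with $\lambda\le\epsilon^a$ and $\beta\le\epsilon^b$ has*
$$\log L>\rho'\log(1/\epsilon).$$
*This holds with or without encoder feedback.*

**Theorem 5** (Codes with feedback). *Let $W$ be I-overwritable with full support, let $0<R<C_{s_0}$, and let $a,b>0$. Then*
$$\lim_{\epsilon\to0}\frac{r^{\rm fb}_R(\epsilon^a,\epsilon^b)}{\log(1/\epsilon)}=\rho(a,b).$$

**Theorem 6** (Codes without feedback). *Under the hypotheses of Theorem 5, as $\epsilon\to0$,*
$$\rho(a,b)-o(1)\le\frac{r^{\text{no-fb}}_R(\epsilon^a,\epsilon^b)}{\log(1/\epsilon)}\le\rho(a+2b,b)+o(1).$$
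*If the requirement $N\ge e^{nR}$ is replaced by a fixed $N\ge2$, the ratio tends to $\rho(a,b)$.*

The seed length for $\lambda+\beta\le\epsilon$ lies between $r(\epsilon,\epsilon)$ and $r(\epsilon/2,\epsilon/2)$. Also $\rho(3,1)\le3\rho^*-2$, since $(1+3\sigma)/\kappa=3(1+\sigma)/\kappa-2/\kappa$. This gives the statements in Section I. Lemma 11 shows that $\rho^*>1$, so an adversary can always do better than guess the seed outright.

**Example 7** (Noisy bit-flip channel). Let $Y=X\oplus S\oplus Z$, with $s_0=0$, $Z\sim\mathrm{Bern}(p)$ and $0<p<1/2$. Let $D_u$ be the Rényi divergence of order $u$ of $\mathrm{Bern}(p)$ from $\mathrm{Bern}(1/2)$. Appendix D shows that
$$\rho^*=\inf\Big\{\frac{\alpha}{(\alpha-1)(1-\gamma)}:\ D_\gamma>\frac{\alpha-1}{\alpha}D_\alpha\Big\}.$$
This tends to $1$ as $p\to0$ and to $3+2\sqrt2$ as $p\to1/2$.

**Remark 8** (The role of full support). Theorem 4 fails for the same channel with $p=0$. Send message $m\in[N]$ as the $m$th unit vector of length $N$, and reject unless the output has weight one. Then $L=1$ and $\lambda=0$.

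Fix a deterministic adversary, and let $t_1<t_2$ be the first two times at which it would flip an all-zero input. Up to and including time $M$, it acts as it would on that input. A forgery needs a flip at time $M$ and at most one earlier flip, so $M\in\{t_1,t_2\}$. Hence $\beta\le2/N$.

This also shows that the deterministic converse [1, Prop. 11(ii)] needs an additional hypothesis. The proof of [1, Lemma 10] applies a bound that holds given $Y^{t-1}$ after conditioning on a stopping event that depends on $Y_t$. We use neither statement. For full-support channels, the failure of deterministic codes is the case $L=1$ of Theorem 4.

## IV. The wait-probe-overwrite attack

In this section $W$ is I-overwritable and has full support.

### A. The attack

The attack has three phases.

1. *Wait.* Play $s_0$ until some message $\hat m$ has posterior probability between $w/2$ and $1/2$. Assume $M=\hat m$, and choose a decoy message and a decoy seed.
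2. *Probe.* Choose states so as to learn about the true seed, betting that the outputs remain plausible for the decoy.
3. *Overwrite.* Guess the seed, and use I-overwritability to imitate the decoy until the end.

A probing step is described by the decoy's current input $x'$ and a law $V$ on $\mathcal X\times\mathcal S\times\mathcal Y$, which is the behavior the adversary bets on. Call $V$ *admissible* if it vanishes wherever $W$ does. Define
$$i=\log\frac{V(s,y|x)}{V(s,y)},\qquad c=\log\frac{V(s,y|x)}{V(s)W(y|x,s)},\qquad d=\log\frac{V(y)}{W_{x'}(y)},$$
$$j=i-c=\log\frac{W(y|x,s)}{V(y|s)}.$$
Bars denote means under $V$. Thus $\bar i$ is the information gained, $\bar c$ measures the luck the adversary needs, and $\bar d$ measures how unusual the output looks to the receiver. All three are nonnegative.

### B. Stopping-time and probing lemmas

**Lemma 9** (Stopping time). *For a code with $N\ge2$, let $\pi_t$ be the no-adversary posterior of $M$ given $Y^t$. Let $T_0$ be the first $t\in\{0,\dots,n\}$ with $\max_m\pi_t(m)\ge w/2$, or $\infty$ if there is none. Then $\Pr_{s_0}(T_0=\infty)\le2\lambda$, and $\max_m\pi_{T_0}(m)\le1/2$ whenever $T_0<\infty$.*

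*Proof.* On $\{T_0=\infty\}$ the decoder errs with conditional probability at least $1/2$, which gives the first claim. Every output has conditional probability at least $w$, so $\pi_t(m)\le\pi_{t-1}(m)/w$. This gives the second claim when $T_0\ge1$. When $T_0=0$, use $1/N\le1/2$. ∎

The next three lemmas, proved in Appendices A and B, provide the laws $V$.

**Lemma 10** (Variational form). *$W$ is $(\alpha,\gamma)$-overwritable if and only if, for all $P$ and $x'$, some admissible $V$ with $V_X=P$ satisfies $\bar c+\sigma\bar d\le\kappa\bar i$.*

**Lemma 11** (Learning without luck). *Suppose $\sum_{x,s}P_0(x)Q(s)W(\cdot|x,s)=W_{x'}$ and $\operatorname{supp}P_0\subseteq\operatorname{supp}P$. Then $V(x,s,y)=P(x)Q(s)W(y|x,s)$ has $c\equiv0$ and*
$$\bar d\le\frac2w\,\chi^2(P_0\|P)\,\bar i.$$
*Consequently $\rho(a,b)\ge b+aw/(2|\mathcal X|)$.*

**Lemma 12** (One step). *Suppose $a>0$, $0<b<1$ and $\rho(a,b)>1$. For every $\delta>0$ there is $j_0>0$ such that, for all $P$ and $x'$, some admissible $V$ with $V_X=P$ is of one of two kinds:*

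- *passive: $V(x,s,y)=P(x)Q(s)W(y|x,s)$ for some $Q$, and $\bar d\le\delta\bar i$;*
- *active: $\bar j\ge j_0$, $\ (1-b)\bar c\le b\bar j$, and $(1-b)\bar d\le a\bar j$.*

The distinction is needed because the block length is unrestricted, so an encoder can spread its seed over arbitrarily many symbols. The attack will use only $O(\log(1/\epsilon))$ active steps. The passive steps cost little in total, however many there are.

Appendix C analyzes the last two phases and proves the following.

**Lemma 13** (Probe and overwrite). *Suppose $a>0$, $0<b<1$, $\rho(a,b)>1$ and $\theta>0$. The following holds for all $r\ge r_0(W,a,b,\theta)$ and all $n\ge0$. Let $K$ have any law $\nu$ on at most $e^r$ points, and let the channel input be $X_t=f_t(K,Y^{t-1})$. Let $\mathsf P_0$ be the no-adversary output law of a decoy encoder with inputs $x'_t(Y^{t-1})$. Then some attack on the input $X^n$ has an output law $\mathsf P_1$ such that, for all $\mathcal D\subseteq\mathcal Y^n$,*
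$$e^{(a+\theta)r}\,\mathsf P_0(\mathcal D^c)+e^{(b+\theta)r}\,\mathsf P_1(\mathcal D)\ge\tfrac12.\tag{3}$$

### C. Proof of Theorem 4

By Lemma 11 we can choose $\rho''$ with $\max\{\rho',b\}<\rho''<\rho(a,b)$. Put $a'=a/\rho''$ and $b'=b/\rho''<1$. Since (2) is homogeneous, $\rho(a',b')>1$. Choose $\theta>0$ with
$$(a'+\theta)\rho'<a,\qquad(b'+\theta)\rho'<b.$$
Let $r=\rho'\log(1/\epsilon)$, and suppose a code has $L\le e^r$, $\lambda\le\epsilon^a$ and $\beta\le\epsilon^b$.

The adversary waits until $T_0$. Given $z=Y^{T_0}$ with $T_0<\infty$, let $\hat m$ be a most likely message. Consider the pairs $(\tilde m,\tilde k)$ of positive posterior probability with $\tilde m\ne\hat m$. As the decoy, take the pair with the least conditional no-adversary error probability, and call that probability $\lambda(z)$. By Lemma 9 these pairs have total posterior mass at least $1/2$, so
$$\mathbb E\big[\lambda(Y^{T_0})\mathbf 1\{T_0<\infty\}\big]\le2\lambda.$$

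Apply Lemma 13 with $(a',b')$ to the rest of the block. Take $\nu$ to be the law of $K$ given $z$ and $M=\hat m$, and take $\mathcal D$ to be the set of continuations decoded as $\tilde m$. Then $\mathsf P_0(\mathcal D^c)=\lambda(z)$. Given $z$, the attack causes a missed detection with probability at least $(w/2)\mathsf P_1(\mathcal D)$. Averaging (3) over $z$ gives
$$2\lambda e^{(a'+\theta)r}+\frac2w\,\beta e^{(b'+\theta)r}\ge\frac12(1-2\lambda).$$
The left side tends to zero with $\epsilon$, uniformly in $N$ and $n$. This is a contradiction for small $\epsilon$. ∎

## V. Achievability with feedback (Theorem 5)

### A. Alarm codes

All our codes spend the seed on a single alarm signal that the adversary cannot easily silence.

**Lemma 14** (Alarm code). *Suppose $W$ is not $(\alpha,\gamma)$-overwritable. There are $x'\in\mathcal X$ and a constant $A$ with the following property. For all $L\ge2$ and $\lambda\in(0,1)$, there are $\ell\le A\log L$, words $x(1),\dots,x(L)\in\mathcal X^\ell$, and a set $\mathcal Q\subseteq\mathcal Y^\ell$ of "quiet" outputs such that:*

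*(i) if $x'$ is sent $\ell$ times with no adversary, then $\Pr(Y^\ell\notin\mathcal Q)\le\lambda$;*

*(ii) if $x(K)$ is sent with $K$ uniform on $[L]$, then under every attack $\Pr(Y^\ell\in\mathcal Q)\le A\lambda^{-\sigma}L^{-\kappa}\log L$.*

*Proof.* Fix $P$ and $x'$ for which (1) fails for every $Q$, and write $G=G_P$.

*Step 1: The test.* For $u,v\ge0$, the weighted AM–GM inequality gives
$$u^\gamma v^{1-\gamma}=\inf_{g\in\mathbb R}\big[\gamma ue^{-g/\sigma}+(1-\gamma)ve^{g}\big].$$
Apply this to each term of (1), and exchange the infimum with the maximum over $Q$. We obtain $g:\mathcal Y\to\mathbb R$ with $\gamma\zeta_0+(1-\gamma)\zeta<1$, where
$$\zeta_0=\sum_yW_{x'}(y)e^{-g(y)/\sigma},\qquad\zeta=\max_s\sum_yG(y|s)e^{g(y)}.$$
Hence $\zeta_0^\gamma\zeta^{1-\gamma}<1$. Adding a constant to $g$ leaves this product unchanged, so we may assume $\zeta_0=1$ and $\zeta<1$. Set $\ell=\lceil\log L/\log(1/\zeta)\rceil$ and
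$$\mathcal Q=\Big\{y^\ell:\ \sum_{u\le t}g(y_u)\ge\sigma\log\lambda\ \text{ for all }t\le\ell\Big\}.$$
In case (i), $\exp(-\sum_{u\le t}g(Y_u)/\sigma)$ is a nonnegative martingale with mean one. It ever exceeds $1/\lambda$ with probability at most $\lambda$, which proves (i).

*Step 2: The codebook.* For a prefix $z=(s^t,y^t)$ with $1\le t\le\ell$, put
$$G(z)=\prod_{u\le t}G(y_u|s_u),\qquad W^{(k)}(z)=\prod_{u\le t}W(y_u|x_u(k),s_u).$$
When $G(z)>0$, call $k$ *exposed by $z$* if $W^{(k)}(z)\ge L^{1/\alpha}G(z)$.

Draw all code symbols i.i.d. from $P$. Since $\mathbb E\,W^{(k)}(z)^\alpha=G(z)^\alpha$, each $k$ is exposed by $z$ independently with probability at most $1/L$. The number $n_z$ of exposed seeds therefore has $\mathbb Ee^{n_z}\le e^{2}$. There are at most $(2|\mathcal S||\mathcal Y|)^\ell$ prefixes. By a union bound, some codebook has $n_z\le A_1\ell$ for all $z$, where $A_1=3+\log(2|\mathcal S||\mathcal Y|)$. Fix this codebook.

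*Step 3: Missed detection.* Fix an attack. Let $Q(z)=\prod_{u\le t}Q(s_u|s^{u-1},y^{u-1})$ and $g(z)=\sum_{u\le t}g(y_u)$. Summing from the last coordinate backwards gives
$$\sum_{z\text{ of length }t}Q(z)G(z)e^{g(z)}\le\zeta^t.\tag{4}$$
Every prefix of a quiet output satisfies $1\le\lambda^{-\sigma}e^{g(z)}$.

Let $p_{\min}$ be the least positive value of $P$. Each code symbol $x$ has $W(y|x,s)\le G(y|s)/p_{\min}$, so every prefix that can occur has $G(z)>0$. Let $\tau$ be the first time the realized prefix exposes $K$. At that time $W^{(K)}(z)\le L^{1/\alpha}G(z)/p_{\min}$. By (4),
$$\Pr(Y^\ell\in\mathcal Q,\ \tau=t)\le\frac{A_1\ell}{L}\cdot\frac{L^{1/\alpha}}{p_{\min}}\,\lambda^{-\sigma}\zeta^t.$$
In the same way,
$$\Pr(Y^\ell\in\mathcal Q,\ K\text{ is never exposed})\le L^{1/\alpha}\lambda^{-\sigma}\zeta^\ell\le\lambda^{-\sigma}L^{-\kappa}.$$
Summing over $t$ proves (ii). ∎

Thus an alarm code with failure probabilities $\lambda$ in (i) and $\beta$ in (ii) exists with
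$$\log L=(1+o(1))\,\frac{\log(1/\beta)+\sigma\log(1/\lambda)}{\kappa}\qquad(\beta\to0).\tag{5}$$

### B. Concatenation with a channel code

Take an alarm code with failure probabilities $(\epsilon^a/2,\epsilon^b)$. Its length $\ell$ does not depend on $n$. Send $M$ in the first $n-\ell$ symbols, using a deterministic code for the no-adversary channel.

Through feedback, the encoder knows the receiver's estimate of $M$. It sends $x'$ in the last $\ell$ symbols if the estimate is right, and sends $x(K)$ otherwise. The receiver accepts its estimate exactly when the last $\ell$ outputs are quiet.

The false-alarm probability is at most $\epsilon^a/2+o(1)$ as $n\to\infty$. The seed is independent of the first phase, so the missed-detection probability is at most $\epsilon^b$. Optimizing (5) over $(\alpha,\gamma)$ gives the upper bound in Theorem 5. The lower bound is Theorem 4. ∎

## VI. Achievability without feedback (Theorem 6)

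The lower bounds again follow from Theorem 4.

### A. Slot tags

Suppose the encoder holds $v\in[N_0]$ and the receiver holds an estimate $\hat v$. Use $N_0$ slots of length $\ell$. The encoder sends the alarm $x(K)$ in slot $v$ and sends $x'$ everywhere else. The receiver accepts $\hat v$ if every slot other than $\hat v$ is quiet.

Let the alarm code have failure probabilities $(\lambda/N_0,\beta)$. With no adversary, a correct estimate is rejected with probability at most $\lambda$. A wrong estimate is accepted only if slot $v$ is quiet. Since $K$ is unused before that slot, this has probability at most $\beta$.

For fixed $N$, send $M$ with a long channel code and append the slot tag for $v=M$. By (5), this proves the last claim of Theorem 6.

### B. Reducing the message to a short string

Let $u=\lceil\log_2(2/\epsilon^b)\rceil$. We may assume $u\ge16$. Define bit lengths
$$n_0=\lceil nR/\log2\rceil,\qquad q_k=u+\lceil2\log_2n_{k-1}\rceil,\qquad n_k=2q_k,$$
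and let $J$ be the first index with $n_{J-1}\le8u$. If $n_{k-1}>8u$, then $n_k\le n_{k-1}/2$. Hence, for large $n$,
$$J=O(\log n),\qquad\sum_{k=1}^J\frac1{n_{k-1}}\le1,\qquad n_J=2u+O(\log u).$$

The message is $M=(M_0,\dots,M_J)$, where $M_0$ has $n_0$ bits and $M_k\in\mathbb F_{2^{q_k}}$. Put
$$Z_0=M_0,\qquad Z_k=\big(M_k,\ h(M_k,Z_{k-1})\big).$$
Here $h(m,z)$ is the value at $m$ of the polynomial whose coefficients are the bits of $z$. The string $Z_k$ has $n_k$ bits. Two fixed distinct strings of $n_{k-1}$ bits collide under $h(M_k,\cdot)$ with probability at most $n_{k-1}2^{-q_k}\le2^{-u}/n_{k-1}$.

*Encoder.* Send $Z_0,Z_1,\dots,Z_J$ in this order, followed by the slot tag for $Z_J$ with errors $(\epsilon^a/2,\epsilon^b/2)$. Each $Z_k$ with $k\ge1$ has $O(\log n)$ bits and is sent by repetition coding in at most $\sqrt n$ symbols. The length of the tag is bounded as $n\to\infty$. This leaves $n-o(n)$ symbols for a deterministic channel code carrying $Z_0$.

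*Decoder.* Decode $\hat Z_0,\dots,\hat Z_J$. Reject unless they satisfy all the hash relations and the slot tag accepts $\hat Z_J$. Otherwise output the message they contain.

*Error analysis.* With no adversary, all strings are decoded correctly with probability $1-o(1)$. So $\lambda\le\epsilon^a$ for large $n$.

Suppose a wrong message is accepted. One possibility is that $\hat Z_J\ne Z_J$ passed the tag, which has probability at most $\epsilon^b/2$. Otherwise some $k$ has $\hat Z_{k-1}\ne Z_{k-1}$ and $\hat Z_k=Z_k$, and so
$$h(M_k,\hat Z_{k-1})=h(M_k,Z_{k-1}).$$
No input before block $k$ depends on $M_k$, and the adversary is causal. Therefore $(Z_{k-1},\hat Z_{k-1})$ is independent of $M_k$. These collisions have total probability at most $2^{-u}\le\epsilon^b/2$.

Only the tag uses the seed. It has $N_0=2^{n_J}=\epsilon^{-2b-o(1)}$ slots, uniformly in $n$. By (5), it suffices to take
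$$\log L=(1+o(1))\,\frac{b+\sigma(a+2b)}\kappa\log\frac1\epsilon.$$
Optimizing over $(\alpha,\gamma)$ completes the proof. ∎

## VII. Conclusion

Distribution-overwritability and I-overwritability are the endpoints of one family of conditions. For an I-overwritable channel with full support, the point in this family at which overwritability fails determines the seed length. It does so exactly with encoder feedback or a fixed number of messages, and within a factor of three otherwise. We leave open whether feedback strictly reduces the seed length at positive rates. Channels with zeros in the no-adversary state also remain open, and Remark 8 shows that they can behave differently.

## Appendix A. Proof of Lemma 10

Fix $x'$. For admissible $V$, define
$$\Psi(V)=-\tfrac1\alpha H(X|S,Y)-H(Y|S)-\mathbb E\log W(Y|X,S)+\sigma\bar d,$$
$$\Phi_P(V)=\Psi(V)-\tfrac1\alpha\mathbb E\log P(X).$$
Conditional entropy is concave in the joint law, so $\Psi$ is convex. It is also finite and continuous. Since $\bar c-\bar i=-H(Y|S)-\mathbb E\log W(Y|X,S)$,
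$$\Phi_P(V)=\bar c+\sigma\bar d-\kappa\bar i+\tfrac1\alpha D(V_X\|P).\tag{6}$$

We minimize $\Phi_P$ in three stages, each by the log-sum inequality. Minimizing over $V_{X|SY}$ leaves
$$\mathbb E\log\frac{V(Y|S)}{G_P(Y|S)}+\sigma\bar d=\min_Q\ \mathbb E\log\frac{V(S,Y)}{Q(S)G_P(Y|S)}+\sigma\bar d.$$
For fixed $Q$, minimizing over $V_{S|Y}$ leaves
$$(1+\sigma)\,\mathbb E\log\frac{V(Y)}{W_{x'}(Y)^\gamma\big(\sum_sQ(s)G_P(Y|s)\big)^{1-\gamma}}.$$
Minimizing over $V_Y$ leaves $-(1+\sigma)$ times the logarithm of the left side of (1). So (1) holds for some $Q$ exactly when $\min_V\Phi_P(V)\le0$. With (6), this proves the "if" direction.

For the other direction, let $P_0$ be the prescribed input marginal. For $P'$ supported in $\operatorname{supp}P_0$, put
$$\varphi(P')=\min\{\Psi(V):V_X=P'\}.$$
This function is finite and convex, and $P_0$ lies in the relative interior of its domain. Let $v$ be a subgradient at $P_0$, and let $P(x)\propto e^{\alpha v(x)}$ on $\operatorname{supp}P_0$.

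Wherever $\Phi_P(V)$ is finite, it equals $\Psi(V)-\langle v,V_X\rangle$ plus a constant. By the choice of $v$, it has a minimizer with $V_X=P_0$. Overwritability at $P$ gives $\Phi_P(V)\le0$ for this minimizer. Then (6) gives $\bar c+\sigma\bar d\le\kappa\bar i$. ∎

## Appendix B. Proofs of Lemmas 11 and 12

*Proof of Lemma 11.* That $c\equiv0$ is immediate. Let $v_x=\sum_sQ(s)W(\cdot|x,s)$. Then
$$V_Y-W_{x'}=\sum_x(P(x)-P_0(x))(v_x-V_Y).$$
The Cauchy–Schwarz and Pinsker inequalities give
$$\|V_Y-W_{x'}\|_1^2\le\chi^2(P_0\|P)\sum_xP(x)\|v_x-V_Y\|_1^2\le2\chi^2(P_0\|P)\,I(X;Y).$$
The first claim follows because $I(X;Y)\le\bar i$ and $\bar d\le\chi^2(V_Y\|W_{x'})\le\|V_Y-W_{x'}\|_1^2/w$.

Given any $P$, let $P_0$ be the point mass at a most likely symbol, so that $\chi^2(P_0\|P)\le|\mathcal X|$. I-overwritability supplies $Q$. By Lemma 10, $W$ is then $(\alpha,\gamma)$-overwritable whenever $\sigma/\kappa\le w/(2|\mathcal X|)$. Substituting in (2) gives the bound on $\rho(a,b)$. ∎

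*Proof of Lemma 12.* Fix $x'$ and $P$. On the compact convex set of admissible $V$ with $V_X=P$, the functions $-\bar j$, $\bar i$ and $\bar d$ are continuous and convex. So are
$$F_0=-\bar j+\frac{1-b}{a}\,\bar d,\qquad F_1=-\bar j+(1-b)\bar i.$$
For $u\in(0,1)$ we have $uF_1+(1-u)F_0=\bar c+\sigma\bar d-\kappa\bar i$, where
$$\kappa=1-u(1-b),\qquad\sigma=(1-u)(1-b)/a.$$
These values satisfy $(b+\sigma a)/\kappa=1<\rho(a,b)$, so $W$ is overwritable for the corresponding $(\alpha,\gamma)$.

By Lemma 10, $\min_V[uF_1+(1-u)F_0]\le0$, and this extends to $u\in[0,1]$ by continuity. The minimax theorem gives a single $V$ with $F_0\le0$ and $F_1\le0$. Equivalently,
$$(1-b)\bar d\le a\bar j,\qquad(1-b)\bar c\le b\bar j.\tag{7}$$

It remains to bound $\bar j$ from below when no passive law is available. Consider the continuous function
$$\Delta(P)=\min_Q\Big\|\sum_{x,s}P(x)Q(s)W(\cdot|x,s)-W_{x'}\Big\|_1.$$
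Since $\chi^2(P_0\|P)\to0$ as $P\to P_0$, Lemma 11 gives a passive law for every $P$ in an open neighborhood of $\{\Delta=0\}$. By compactness, $\Delta\ge\Delta_0>0$ outside that neighborhood.

There we use the law satisfying (7). Note that $\bar c$ is the divergence of $V$ from $P(x)V(s)W(y|x,s)$. Data processing and Pinsker's inequality give
$$\Delta_0\le\sqrt{2\bar c}+\sqrt{2\bar d}\le(\sqrt a+\sqrt b)\sqrt{2\bar j/(1-b)}.$$
This yields $j_0$, after taking the minimum over the finitely many $x'$. ∎

## Appendix C. Proof of Lemma 13

Apply Lemma 12 with $\delta=\theta/8$. For each $(P,x')$ fix one law $V$, labelled passive or active. Put $\eta=r^{-1/2}$. Asymptotic statements refer to $r\to\infty$ and are uniform in $n$, $\nu$ and the two encoders.

*An auxiliary process.* We define a law $\mu$ for the seed $K\sim\nu$ and a history $H_t=(S^t,Y^t,U^t)$. Given $H_{t-1}$, let $P_t$ be the conditional law of $X_t=f_t(K,Y^{t-1})$ under $\mu$. Let $V_t$ be the law fixed for $(P_t,x'_t)$. Step $t$ proceeds as follows.

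- Draw $(S_t,Y_t)$ from $V_t(\cdot,\cdot|X_t)$.
- If $V_t$ is active, draw an independent $E_t\sim\mathrm{Bern}(\eta)$. If it is passive, set $E_t=0$.
- Set $U_t=X_t$ if $E_t=1$, and $U_t=*$ otherwise.

Given $H_{t-1}$, the triple $(X_t,S_t,Y_t)$ has law $V_t$. Write $i_t,c_t,d_t,j_t$ for the quantities of Section IV-A evaluated at this triple.

Stop at the first time $T$ at which the sum of $\bar j_t$ over active steps reaches $(1-b)r$. Set $T=n$ if this never happens. All sums below run over $t\le T$, and $E=\sum_tE_t$.

*Active steps.* Each has $j_0\le\bar j_t\le\log|\mathcal X|$. So there are at most $r/j_0+1$ of them, and on every path
$$\sum_{\rm act}\bar d_t\le ar+O(1),\qquad\sum_{\rm act}\bar c_t\le br+O(1).\tag{8}$$
Moreover $\sum_{\rm act}\bar j_t\ge(1-b)r$ if $T<n$.

The realized sums are close to these. Let $\xi_t$ be one of $c_t-\bar c_t$, $d_t-\bar d_t$ or $j_t-\bar j_t$ on active steps, and zero otherwise. Each of $c,d,j$ is a signed sum of logarithms of marginals of $V_t$ and of positive entries of $W$. On a fixed finite alphabet, $\mathbb E\log^2p(Z)$ is bounded uniformly over laws $p$ of $Z$. Hence $\mathbb E[\xi_t^2|H_{t-1}]=O(1)$. Now write
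$$\sum_t\xi_t=\sum_t\frac{E_t}\eta\,\xi_t+\sum_t\Big(1-\frac{E_t}\eta\Big)\xi_t.$$
The first sum is a martingale with respect to $H_t$, because $X_t$ is revealed whenever $E_t=1$. The second is a martingale with respect to $(K,H_t)$, because $E_t$ is drawn independently. Each has second moment $O(r/\eta)=O(r^{3/2})$.

So $|\sum_t\xi_t|\le r^{4/5}$ with probability $1-o(1)$. Since $E$ has mean $O(\sqrt r)$, also $E\le r^{4/5}$ with probability $1-o(1)$.

*Passive steps.* Here $c_t=0$, and
$$\mathbb E[e^{-j_t}|K,H_{t-1}]\le1,\qquad\mathbb E[e^{-d_t}|H_{t-1}]\le1.$$
The first bound gives $\sum_{\rm pas}j_t\ge-\sqrt r$ with probability at least $1-e^{-\sqrt r}$.

Let $\Sigma=\sum_{\rm pas}d_t$. Since $X_t$ is a function of $(K,H_{t-1})$, the chain rule gives
$$\mathbb E\sum_t\bar i_t\le I(K;H_T)\le r.$$
Therefore $\mathbb E\Sigma\le\delta r$. Also $\mathbb Ee^{-\Sigma}\le1$, so the negative part of $\Sigma$ has mean at most $1$. Markov's inequality, applied to the positive part, gives
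$$\mu(\Sigma>\theta r/2)\le\frac{\delta r+1}{\theta r/2}=\frac14+o(1).$$

*The good event.* We have $\nu(K)\ge e^{-r-\sqrt r}$ with probability at least $1-e^{-\sqrt r}$. Combine this with (8) and the estimates above. For large $r$, there is an event $\mathcal G$ with $\mu(\mathcal G)\ge1/2$ on which
$$e^{-\sum_td_t}\ge e^{-(a+\theta)r},\tag{9}$$
$$|\mathcal X|^{-E}e^{-\sum_tc_t}\ge e^{-(b+\theta)r},\tag{10}$$
$$|\mathcal X|^{-E}\,\nu(K)\,e^{\sum_tj_t}\ge e^{-(b+\theta)r}\quad\text{if }T<n.\tag{11}$$
For a stopped history $h$, let $q(h)=\mathsf P_0(\mathcal D\mid Y^T=y^T)$.

*Comparison with the decoy.* Generate $Y^n$ from $\mathsf P_0$. After each $Y_t$, draw $(S_t,U_t)$ from its $\mu$-conditional law given $(H_{t-1},Y_t)$. Stop drawing these extra variables after time $T$, or when the history leaves the support of $\mu$. A stopped history $h$ in that support then occurs with probability $\mu(h)e^{-\sum_td_t}$. By (9),
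$$\mathsf P_0(\mathcal D^c)\ge e^{-(a+\theta)r}\,\mathbb E_\mu\big[\mathbf 1_{\mathcal G}(1-q(H_T))\big].\tag{12}$$

*The attack.* The adversary maintains a history of the same form. At step $t\le T$ it computes $V_t$ from $H_{t-1}$ and draws $S_t$ from the $S$-marginal of $V_t$. It draws $E_t$ as above. If $E_t=1$, it sets $U_t$ to a uniformly random symbol of $\mathcal X$, and otherwise to $*$. If the history leaves the support of $\mu$, it plays $s_0$ from then on.

If $T<n$, it draws a guess $\hat K$ from $\mu(K=\cdot\,|H_T)$. At each later step it uses the state distribution that overwrites $f_t(\hat K,Y^{t-1})$ with $x'_t$. When $\hat K=K$, the remaining outputs follow the decoy's law, so $Y^n\in\mathcal D$ with conditional probability $q(H_T)$.

Fix a seed $k$ and a stopped history $h$ with $\mu(k,h)>0$. Let $\omega$ be the product of the Bernoulli probabilities of the values $E_t$ in $h$. Then
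$$\mu(k,h)=\nu(k)\,\omega\prod_tV_t(s_t,y_t|x_t),\qquad\mu(h)\le\omega\prod_tV_t(s_t,y_t).$$
Hence the guess is correct with probability $\mu(k|h)\ge\nu(k)e^{\sum_ti_t}$. Under the attack, $(k,h)$ has probability
$$\nu(k)\,\omega\,|\mathcal X|^{-E}\prod_tV_t(s_t)W(y_t|x_t,s_t)=\mu(k,h)\,|\mathcal X|^{-E}e^{-\sum_tc_t}.$$
If $T=n$, no guess is needed and we apply (10). If $T<n$, we multiply by the probability of a correct guess and apply (11), using $j_t=i_t-c_t$. Summing over $(k,h)\in\mathcal G$ gives
$$\mathsf P_1(\mathcal D)\ge e^{-(b+\theta)r}\,\mathbb E_\mu\big[\mathbf 1_{\mathcal G}\,q(H_T)\big].\tag{13}$$
By (12) and (13), the left side of (3) is at least $\mu(\mathcal G)\ge1/2$. ∎

## Appendix D. The noisy bit-flip channel

The channel of Example 7 has full support, and the state $s=x\oplus x'$ overwrites $x$ with $x'$. By symmetry, it suffices to check (1) for $x'=0$ and $P(0)=q\ge1/2$.

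Let $\psi(q)$ be the left side of (1) when $Q$ is the point mass at $0$. It is a positive combination of affine functions of $q$ raised to the power $(1-\gamma)/\alpha<1$, so it is concave. Also $\psi(1)=1$. Hence $\psi(1/2)\ge1$ implies (1) for every $P$. Conversely, for uniform $P$ the function $G_P$ is constant, so every $Q$ gives the value $\psi(1/2)$.

The channel is therefore $(\alpha,\gamma)$-overwritable exactly when
$$\psi(1/2)=\big(p^\gamma+(1-p)^\gamma\big)\Big(\frac{p^\alpha+(1-p)^\alpha}2\Big)^{(1-\gamma)/\alpha}\ge1.$$
Taking logarithms, this reads $D_\gamma\le\kappa D_\alpha$, which gives the formula for $\rho^*$.

As $p\to0$, $D_u\to\log2$ for each $u>0$. Every fixed $(\alpha,\gamma)$ is then eventually feasible in (2), so $\rho^*\to1$.

As $p\to1/2$, $D_u/D_1\to u$. The convergence is uniform on $[0,3]$ because $D_u$ is monotone in $u$. A feasible pair has $\kappa D_\alpha<D_1$, which eventually forces $\alpha<3$, and hence $\alpha-1\le\gamma+o(1)$. Conversely, every fixed pair with $\alpha-1<\gamma$ is eventually feasible. Therefore
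$$\rho^*\to\min_{0<\gamma<1}\frac{1+\gamma}{\gamma(1-\gamma)}=3+2\sqrt2.\qquad∎$$
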